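\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RS}{\textsc{Robust-SubMin}}
\newcommand{\C}{\mathcal C}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1: }}

\title{From One Submodular Cost to Many:\\
An Optimal Reduction for Robust Submodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust submodular minimization asks for a feasible set that minimizes the
largest of $l$ monotone submodular costs. A $\beta$-approximation for one
cost, applied to the average, gives an $l\beta$-approximation. We ask whether
this factor $l$ has to be paid, and show that for constant $l$ it does not,
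whatever the constraint. Every value-oracle $\beta$-approximation that makes
$q$ queries can be turned into a $(1+\epsilon)\beta$-approximation for the
robust problem that calls it $O(q^{l/\epsilon}\log 2\beta)$ times. The
reduction branches on the sets that the given algorithm queries. We prove that
the exponent $l/\epsilon$ is optimal up to an absolute constant, for small and
for large $\epsilon$. For unbounded $l$, an exact algorithm for one cost still
solves the robust problem exactly. In contrast, there are constraints under
which one submodular cost has a polynomial-time $l^{\epsilon}$-approximation,
while the maximum of $l$ modular costs is NP-hard to approximate better than
$l^{1-\epsilon}$.
\end{abstract}

\section{Introduction}
Submodular costs describe situations in which an item becomes cheaper once
related items have been paid for. Let $V$ be a finite set of size $n$. A
function $f:2^V\to\mathbb R$ is \emph{submodular} if
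$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. We call $f$ a
\emph{polymatroid function} if it is also nondecreasing and $f(\emptyset)=0$.
We write $f(S|H)=f(S\cup H)-f(H)$.

Given a nonempty family $\C\subseteq 2^V$ and polymatroid functions
$f_1,\dots,f_l$, Iyer~\cite{iyer20} introduced the problem
\[
\RS:\qquad \OPT=\min_{X\in\C}F(X),\qquad F(X)=\max_{1\le i\le l}f_i(X).
\]
Three of the four algorithms in~\cite{iyer20} need information about $\C$,
namely an algorithm for modular costs or a covering relaxation. The fourth,
the \emph{average approximation}, takes an arbitrary $\beta$-approximation for
one polymatroid function and runs it on $\frac1l\sum_if_i$. Its ratio is
$l\beta$.

This paper studies the question that the average approximation raises.
\emph{If all we know about $\C$ is that one polymatroid function can be
minimized over it within a factor $\beta$, how well can the maximum of $l$ of
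them be minimized?}

\subsection{Motivating Applications}
\head{Several Clusterings} In the robust co-operative cuts and matchings
of~\cite{iyer20}, each $f_i$ comes from one clustering of the data, and $l$ is
small. The results there for constant $l$ use multi-objective approximation
schemes for modular costs. They cover knapsacks, trees, matchings and paths,
but not cuts. A general reduction makes every worst-case guarantee for one
function available for several, without a new analysis for each constraint.

\head{Several Budgets} A solution may consume several resources, each with its
own economies of scale and its own budget $B_i$. Our algorithm is stated in
this form. If some feasible set meets all the budgets, it finds one that meets
them all up to a common factor.

\subsection{Related Work}
\head{Constrained Submodular Minimization} Algorithms and value-oracle lower
bounds are known for cardinality constraints~\cite{sf}, for covers, trees,
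matchings and paths~\cite{goel}, and for cuts~\cite{jb}. The lower bounds hide
a cheap set inside a truncated function, as do those of~\cite{ghim}. Santiago
and Shepherd~\cite{ss} also seek reductions that work for every constraint.
They pass from one agent to several, with a sum objective, and their
polylogarithmic bound assumes that the given algorithm rounds the Lov\'asz
relaxation.

\head{Robust Submodular Optimization} \RS{} is studied in~\cite{iyer20} and in
its extended version~\cite{iyer19}. To our knowledge, $l\beta$ is the best
published guarantee for a general $\C$ in terms of $\beta$. For maximization
under a matroid constraint, Chekuri, Vondr\'ak and Zenklusen~\cite{cvz} showed
that a constant number of objectives costs only $\epsilon$ in the ratio. They
do so by adapting one particular algorithm, the continuous greedy.

\head{Min-Max and Multi-Objective Optimization} Averaging is the classical
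$l$-approximation for modular scenarios~\cite{abv}. Bazgan et al.~\cite{brtv}
obtain an $(l\beta+\epsilon)$-approximate Pareto set from a
$\beta$-approximation for weighted sums. They also prove that minimizers of
weighted sums cannot beat the factor $l$. Chassein and Goerigk~\cite{cg}
reduce $l$ to $\epsilon l$ by grouping scenarios, provided that the problem
with a constant number of scenarios can already be approximated well.

\subsection{Our Contributions}
Our main result, Theorem~\ref{thm:main}, is an algorithm that we call
\emph{Query Branching}. With a search tree of depth $t$ it meets $l$ budgets
up to the factor
\[
\beta\,\frac{l+t}{t+1}.
\]
At $t=0$ this is the average approximation, and the factor tends to $\beta$ as
$t$ grows. Thus, for constant $l$ and under every constraint, \RS{} has the
same polynomial-time approximability as its case $l=1$, up to a factor
$1+\epsilon$. The algorithm escapes the barrier of~\cite{brtv} because it
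truncates the weighted sum and uses the queries of the given algorithm as well
as its answer.

Theorem~\ref{thm:lower} shows that the exponent in the running time is optimal
up to a constant factor. For unbounded $l$, Theorem~\ref{thm:np} shows that a
loss of almost $l$ can be unavoidable, even when $l=\sqrt n$.
Theorem~\ref{thm:product} shows that exact algorithms lose nothing for any
$l$. Table~\ref{tab} collects these results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Averaging~\cite{iyer20} & This paper & Hardness\\ \hline
$l$ constant & $l\beta$ &
 $(1+\epsilon)\beta$, $O(q^{1+l/\epsilon}\log2\beta)$ queries &
 $q^{\Omega(l/\epsilon)}$ queries, with $\beta=4/3$\\
$l$ unbounded & $l\beta$ & $2\beta\lceil l/c\rceil$, any constant $c$ &
 ratio $l^{1-\epsilon}$, with $\beta=l^{\epsilon}$\\
$l$ unbounded, $\beta=1$ & $l$ & $1$ & --\\ \hline
\end{tabular}
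\caption{Guarantees for \RS{} under an arbitrary constraint, given a
$\beta$-approximation for one function that makes $q$ queries.}
\label{tab}
\end{table}

\section{Main Ideas and Techniques}
\head{Solvers} A \emph{$\beta$-solver} for $\C$, where $\beta\ge1$, is a
possibly randomized algorithm that sees a polymatroid function $g$ only
through a value oracle. It always returns a set $Y\in\C$, and for every $g$ it
satisfies $g(Y)\le\beta\min_{X\in\C}g(X)$ with probability at least $1/2$. We
assume that it queries its own output, and we let $q$ bound its number of
queries. Our algorithms access $\C$ only by calling the solver.

\head{Planted Functions} For a polymatroid function $g$, a set $X$ and a
number $\sigma\ge0$, define
\[
\bar g(S)=\min\{1,g(S)\},\qquad
g^{X,\sigma}(S)=\min\{1,\ g(S),\ \sigma+g(S|X)\}.
\]
When $g$ is a multiple of the cardinality function, these are the hard
instances of~\cite{sf,ghim}. We need them for every $g$.

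\begin{lemma}\label{lem:plant}
Both $\bar g$ and $g^{X,\sigma}$ are polymatroid functions, and
$g^{X,\sigma}(X)\le\sigma$.
\end{lemma}
\begin{proof}
Only submodularity needs an argument. We use an observation of
Lov\'asz~\cite{lovasz}: if $u,v$ are submodular and $u-v$ is nondecreasing,
then $\min\{u,v\}$ is submodular. Indeed, in the only nontrivial case the
minimum is attained by $u$ at $S$ and by $v$ at $T$, and then
\[
u(S)+v(T)\ge v(S)+v(T)+(u-v)(S\cap T)\ge v(S\cup T)+u(S\cap T).
\]
The difference $g(S)-g(S|X)=g(X)-g(X|S)$ is nondecreasing in $S$, so
$\min\{g,\sigma+g(\cdot|X)\}$ is submodular. Truncation at $1$ is the case
$v\equiv1$.
\end{proof}

\head{Reading the Queries} Planted functions are normally used to show that no
good solver exists. We use them to draw a conclusion from the existence of
one. A solver would have to succeed if $X$ were planted. So when it is run on
$\bar g$ and finds nothing cheap, it must have made a query that rules out the
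planting. Such a query shares much of its cost with $X$.

\begin{lemma}\label{lem:query}
Let $g$ be a polymatroid function and let $X\in\C$. Run a $\beta$-solver on
$\bar g$. With probability at least $1/2$, either its output $Y$ has $g(Y)<1$,
or one of its queries $S$ satisfies
\begin{equation}\label{eq:query}
g(X)-g(X|S)\ge\frac1\beta\qquad\text{and}\qquad g(S|X)\le1-\frac1\beta .
\end{equation}
\end{lemma}
\begin{proof}
For $0\le\sigma<1/\beta$, let $\mathcal E_\sigma$ be the event that $g(Y)<1$
or some query $S$ has $\sigma+g(S|X)<\bar g(S)$. Fix coin tosses for which the
solver succeeds on $g^{X,\sigma}$. If the run on $\bar g$ makes no such query,
then the two runs receive the same answers and are identical. Since $Y$ is
queried, in that case
\[
\bar g(Y)=g^{X,\sigma}(Y)\le\beta g^{X,\sigma}(X)\le\beta\sigma<1 .
\]
Hence $\Pr[\mathcal E_\sigma]\ge1/2$. The events shrink as $\sigma$ increases
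to $1/\beta$, so their intersection has probability at least $1/2$. A run has
finitely many queries. On the intersection, therefore, either $g(Y)<1$ or a
single query satisfies $1/\beta+g(S|X)\le\min\{1,g(S)\}$. This
is~\eqref{eq:query}, because $g(S)-g(S|X)=g(X)-g(X|S)$.
\end{proof}

The planted function occurs only in this proof. It is never evaluated, so $X$
may be an unknown optimal solution.

\section{Algorithms and Hardness Results}
We give the two hardness results first and then the two algorithms. The four
proofs are independent of one another.

\subsection{Hardness for Constant $l$}
The following theorem counts value queries only. All algorithms in it know
$\C$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every
integer $l\ge2$ and every real $\epsilon>0$, there are arbitrarily large $q$
and families $\C$ on at most $q$ elements such that:
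\begin{enumerate}
\item[(a)] $\C$ has a deterministic $\frac43$-solver with at most $q$ queries;
\item[(b)] every algorithm that approximates \RS{} with $l$ functions over
$\C$ within $\frac43(1+\epsilon)$, with probability at least $1/2$, needs at
least $q^{cl/\epsilon}$ queries.
\end{enumerate}
\end{theorem}

The family will consist of many random sets and a few \emph{decoys}. For one
function, either a decoy is good enough or the random sets can be narrowed
down to a short list. With $l$ functions, all decoys can be made expensive
without revealing which random set is cheap. Throughout this subsection
$\rho=\frac43(1+\epsilon)$, and $M$ is a prime that is sufficiently large in
terms of $l$ and $\epsilon$. We begin with a gadget.

\begin{lemma}\label{lem:gadget}
There are integers $R,s\ge1$ and a real $d>0$, depending only on $\epsilon$,
with
\[
\frac{s}{4R}\ge\min\Big\{\frac34,4\epsilon\Big\},\qquad
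\frac{d}{3s+4}\ge\frac1{5000\,\epsilon},
\]
for which the following holds. There are a set $W$ with $|W|\le M^2$, a
polymatroid function $w$ on $W$, and nonempty families
$\mathcal A,\mathcal D\subseteq2^W$ with $|\mathcal D|\le M^{2s}$, such that
\begin{enumerate}
\item[(G1)] $w(A)\le1$ for all $A\in\mathcal A$, while $|D|=R$ and $w(D)>\rho$
for all $D\in\mathcal D$;
\item[(G2)] a subset of $W$ that contains no member of $\mathcal D$ contains
at most an $M^{-d}$ fraction of the members of $\mathcal A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $\epsilon>1/96$. Put $R=\lfloor\rho\rfloor+1$, $s=3R$ and
$d=1/2$. Then $s/(4R)=3/4$ and $3s+4\le25+12\epsilon<2412\epsilon$. Let
$|W|=M$ and $w(S)=|S|$. Let $\mathcal A$ consist of the singletons and
$\mathcal D$ of all $R$-subsets. (G1) is clear. A set as in (G2) has fewer
than $R\le M^{1/2}$ elements, which proves (G2).

Now suppose that $\epsilon\le1/96$, so that $\rho<3/2$. The even integer
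$k=2\lfloor1/(96\epsilon)\rfloor$ lies between $1/(96\epsilon)$ and
$1/(48\epsilon)$. Put $R=3k$, $s=1$ and $d=k/4$; both inequalities follow. Let
$W=\mathbb F_M^2$, and let $\mathcal A$ consist of the graphs of polynomials
of degree at most $k$. In each column $\{z\}\times\mathbb F_M$ choose
$\lfloor M/R\rfloor$ disjoint $R$-sets. These form $\mathcal D$.

Call $I\subseteq W$ independent if $|I|\le3k$ and $|I\cap A|\le2k$ for all
$A\in\mathcal A$. This defines a matroid, a simple instance of the
construction of Balcan and Harvey~\cite{bh}. To check this, let $I,J$ be
independent with $|I|<|J|$. Two graphs share at most $k$ points and $|I|<3k$,
so at most one $A$ has $|I\cap A|=2k$. If there is none, any element of
$J\setminus I$ can be added to $I$. If there is one, then
$|J\setminus A|\ge|J|-2k>|I\setminus A|$, and an element of
$J\setminus(A\cup I)$ can be added. Let $w$ be the rank function divided by
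$2k$. Then $w(A)\le1$. Each $D\in\mathcal D$ meets each graph at most once, so
it is independent and $w(D)=3/2$. This proves (G1).

A set $P$ containing no member of $\mathcal D$ misses at least $M/(6k)$ points
of each column. For a uniformly random $A\in\mathcal A$, the number
$|A\setminus P|$ is a sum of $M$ indicators that are $k$-wise independent. Its
mean is at least $M/(6k)$, and its $k$-th central moment is $O_k(M^{k/2})$.
Hence $\Pr[A\subseteq P]=O_k(M^{-k/2})\le M^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The family.} Let $V$ be the disjoint union of $l-1$ copies
$W_1,\dots,W_{l-1}$ of the gadget and a set $U$, which is divided into blocks
$U_1,\dots,U_M$ of size $M$. Thus $n+1\le M^3$. The decoys are the blocks and
the members of the $l-1$ copies of $\mathcal D$.

Since $1/\rho>3/4-\epsilon$, we can fix constants $p,p'$ with
$\max\{0,3/4-\epsilon\}<p<p'<1/\rho$. Draw $N=\lfloor M^{d(l-1)}\rfloor$ sets
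$X_1,\dots,X_N$. Each consists of a uniformly random member of $\mathcal A$ in
every $W_i$, and contains every element of $U$ with probability $p$. All
choices are independent. The family $\C$ consists of these sets and the
decoys.

We use two kinds of tests on a set $X$. A \emph{container test} is given by a
set $P\subseteq V$ that contains no member of any copy of $\mathcal D$, and
$X$ passes if $X\subseteq P$. A \emph{weight test} is given by
$h\in\mathbb R_{\ge0}^U$ with $h(U_b)=1$ for all $b$, and $X$ passes if
$h(X\cap U_b)\le3/4-\epsilon$ for all $b$. Put $L=\lceil\ln^2M\rceil$. We
claim that the following hold with probability $1-o(1)$ as $M\to\infty$.
\begin{enumerate}
\item[(P1)] Every test is passed by fewer than $M^3$ of the sets $X_u$.
\item[(P2)] For every $T\subseteq U$ of size $M$, fewer than $L$ indices $u$
have $|T\cap X_u|>p'M$.
\item[(P3)] $|U_b\cap X_u|\le p'M$ for all $b,u$, and
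$|(U\cap X_v)\setminus X_u|\ge M$ for all $u\ne v$.
\end{enumerate}
By (G2), $X_u$ passes a fixed container test with probability at most $1/N$.
Apply Markov's inequality to $h(U_b\setminus X_u)$ in each block. It shows
that $X_u$ passes a fixed weight test with probability at most
$\big((1-p)/(1/4+\epsilon)\big)^M\le1/N$. So a fixed test is passed by $M^3$
or more sets with probability at most $\binom N{M^3}N^{-M^3}\le1/(M^3)!$.
There are at most $2^n$ container tests. There are $2^{O(M^2)}$ linear
threshold functions of $M$ Boolean variables~\cite{chow}, and hence
$2^{O(M^3)}$ inequivalent weight tests. A union bound gives (P1).

By Hoeffding's inequality, $\Pr[|T\cap X_u|>p'M]\le e^{-\gamma M}$ with
$\gamma=2(p'-p)^2$. So (P2) fails with probability at most
$M^{2M}N^Le^{-\gamma ML}=o(1)$. Finally, (P3) consists of polynomially many
conditions, each of which fails with probability $e^{-\Omega(M)}$. Fix an
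outcome that has all three properties.

\emph{Part (a).} Given $f$, the solver queries all decoys. If the cheapest has
value $0$, it is optimal. Otherwise scale $f$ so that the cheapest has value
$1$. For every $K\subseteq V$ with $|K|\le s$ and $f(K)<3/4$, the solver forms
two tests.
\begin{itemize}
\item Let $P_K=\{j\in V:f(j|K)\le1/(4R)\}$. Every $R$-subset of $P_K$ has
value at most $f(K)+1/4<1$, so $P_K$ defines a container test.
\item Order each block. For $j\in U_b$, let $h_K(j)$ be the gain of $j$ over
$K$ and the earlier elements of $U_b$, divided by $f(U_b|K)\ge1-f(K)>0$. This
defines a weight test. By submodularity, $h_K(S)\le f(S|K)/f(U_b|K)$ for all
$S\subseteq U_b$.
\end{itemize}
The solver queries every $X_u$ that passes at least one of these tests. It
returns the cheapest among these sets and the decoys. There are at most
$M^{3s}$ decoys and at most $(n+1)^s\le M^{3s}$ sets $K$ of size at most $s$.
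By (P1), each $K$ costs at most $3M^3$ queries. The total is at most
$q:=M^{3s+4}$.

It suffices to show that every $X_u$ with $f(X_u)<3/4$ is queried. Start with
$K=\emptyset$. While $|K|<s$ and $X_u\not\subseteq P_K$, add to $K$ an element
of $X_u\setminus P_K$. Since $K\subseteq X_u$, the value $\phi=f(K)$ stays
below $3/4$. If at the end $X_u\subseteq P_K$, we are done. Otherwise $|K|=s$,
so $\phi>s/(4R)\ge\min\{3/4,4\epsilon\}$, and therefore $\phi>4\epsilon$. Then
for every $b$,
\[
h_K(X_u\cap U_b)\le\frac{3/4-\phi}{1-\phi}\le\frac34-\frac\phi4
<\frac34-\epsilon ,
\]
so $X_u$ passes the weight test.

\emph{Part (b).} Let $g(S)=|S\cap U|/M$. Instance $u$ consists of the
functions
\[
f_i(S)=w(S\cap W_i)\quad(i<l),\qquad f_l(S)=g^{X_u,p'}(S)/p'.
\]
By (G1) and Lemma~\ref{lem:plant}, $F(X_u)\le1$. A decoy in $W_i$ has
$f_i>\rho$. By (P3), every block and every $X_v$ with $v\neq u$ has
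$f_l=1/p'>\rho$. So $X_u$ is the only $\rho$-approximate solution.

Consider an algorithm with $Q$ queries, and fix its coins. Run it, for at most
$Q$ queries, on the reference instance in which $f_l=\bar g/p'$. For each
query $S$, fix an $M$-subset $T\subseteq U$ that either contains $S\cap U$ or
is contained in it. If $g^{X_u,p'}(S)\ne\bar g(S)$, then
\[
p'M+|(S\cap U)\setminus X_u|<\min\{M,|S\cap U|\},
\]
and in both cases this gives $|T\cap X_u|>p'M$. By (P2), the run on instance
$u$ equals the reference run for all but at most $QL$ indices $u$. The output
of the reference run is correct for at most one $u$. Averaging over the coins
gives $QL+1\ge N/2$. Hence
$Q\ge M^{d(l-1)/2}\ge M^{dl/4}\ge q^{l/(20000\epsilon)}$.
\end{proof}

\subsection{Hardness with Modular Functions and Unbounded $l$}
When $l$ grows with $n$, the gap between one function and many can be
polynomial in $n$.

\begin{theorem}\label{thm:np}
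Fix $\epsilon\in(0,1)$. From a Boolean formula $\varphi$ one can construct in
polynomial time a description of a family $\C_\varphi$ on $l^2$ elements,
together with $l$ modular functions, such that:
\begin{enumerate}
\item[(a)] $\C_\varphi$ has a deterministic $l^\epsilon$-solver that runs in
polynomial time, given $\varphi$;
\item[(b)] $\OPT\le l^\epsilon$ if $\varphi$ is satisfiable, and $\OPT=l$
otherwise.
\end{enumerate}
Hence, over these families, it is NP-hard to approximate \RS{} within any
factor below $l^{1-\epsilon}$.
\end{theorem}

Let $V=([r]\times[r])^h$ and $l=r^h$. For $i\in[r]^h$, let
$D_i=\prod_{b=1}^h(\{i_b\}\times[r])$. These $l$ sets partition $V$, and each
has size $l$. For a tuple $\pi$ of $h$ maps $\pi_b:[r]\to[r]$, let $T_\pi$ be
the product of their graphs. Then $|T_\pi\cap D_i|=1$ for all $\pi$ and $i$.
The next lemma is a tensor power of a weak correlation-gap inequality;
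compare~\cite{adsy}.

\begin{lemma}\label{lem:tensor}
Let $f$ be a polymatroid function with $\theta=\min_if(D_i)>0$, and let
$\lambda=2^{-h-1}$. Then $f(T_\pi)>\lambda\theta$ for at least a $\lambda$
fraction of all $\pi$.
\end{lemma}
\begin{proof}
We show that $\E_\pi g(T_\pi)\ge2^{-h}\E_ig(D_i)$ for every polymatroid
function $g$. First let $h=1$, and let $T_{<i}$ be the part of $T_\pi$ in
$D_1\cup\dots\cup D_{i-1}$. The point of $T_\pi$ in $D_i$ is uniform and
independent of $T_{<i}$. By submodularity and monotonicity,
\[
\E g(T_\pi)\ge\sum_{i=1}^r\frac1r\,\E g(D_i|T_{<i})
\ge\E_ig(D_i)-\E g(T_\pi).
\]
For general $h$, fixing all but one factor of a product set leaves a
polymatroid function of the remaining factor. So we can apply the case $h=1$
to each factor in turn. For $g=\min\{f,\theta\}$ we obtain
$2\lambda\theta\le\E g(T_\pi)\le\lambda\theta+\theta\Pr[f(T_\pi)>\lambda\theta]$.
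\end{proof}

We also use the extractors of Guruswami, Umans and Vadhan~\cite{guv}. For all
$k\ge2m$ and $\eta>0$ they give a map
$\mathrm{Ext}:\{0,1\}^k\times\{0,1\}^d\to\{0,1\}^m$, computable in polynomial
time, with $d=O(\log k+\log(1/\eta))$ and the following property. If $z$ is
uniform on a set of at least $2^{2m}$ strings and $y$ is uniform and
independent of $z$, then $\mathrm{Ext}(z,y)$ is within total variation
distance $\eta$ of uniform. The use of extractors as codes with short decoding
lists is due to Ta-Shma and Zuckerman~\cite{tz}.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Add dummy variables so that $\varphi$ has $k=2^h$ variables, and take
$\eta=\lambda/2=1/(4k)$. The seed length then satisfies $k2^d\le k^C$ for an
absolute constant $C\ge2$. Let $r$ be a fixed power of two with
$\log_2r\ge C/\epsilon$. Then $l=k^{\log_2r}$ and $k^C\le l^\epsilon$. The
tuples $\pi$ correspond to the strings of length $m=hr\log_2r$. By further
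padding we may assume $k\ge2m$.

For $u\in\{0,1\}^k$, call the strings $u_1\cdots u_a0\cdots0\in\{0,1\}^k$,
$1\le a\le k$, its \emph{padded prefixes}. Let $X_u$ be the union of the sets
$T_{\mathrm{Ext}(z,y)}$ over all padded prefixes $z$ of $u$ and all seeds $y$.
Define
\[
\C_\varphi=\{D_i:i\in[r]^h\}\cup\{X_u:u\text{ satisfies }\varphi\},\qquad
f_i(S)=|S\cap D_i|.
\]
Then $F(D_i)=l$ and $F(X_u)\le k2^d\le l^\epsilon$, which proves (b).

For (a), let $f$ be given and compute $\theta=\min_if(D_i)$. We may assume
$\theta>0$. Call $z\in\{0,1\}^k$ \emph{cheap} if
$f(T_{\mathrm{Ext}(z,y)})\le\lambda\theta$ for all $y$. This can be checked
with $2^d$ queries. By Lemma~\ref{lem:tensor}, the outputs of $\mathrm{Ext}$
on cheap strings avoid a set of density at least $\lambda>\eta$. So there are
fewer than $2^{2m}=l^{2r}$ cheap strings.

We can therefore list all $u$ whose padded prefixes are all cheap. Extend
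prefixes one bit at a time, and discard a prefix when its padding is not
cheap. Fewer than $l^{2r}$ prefixes survive at each length, so this takes
polynomial time. Return the cheapest among the sets $D_i$ and the sets $X_u$
for which $u$ is listed and satisfies $\varphi$. By monotonicity, every
unlisted $u$ has $f(X_u)>\lambda\theta$. The ratio is thus at most
$1/\lambda=2k\le l^\epsilon$.
\end{proof}

\subsection{Product Algorithm}
If the solver is exact, or very nearly so, its answers alone are enough. For
$B>0$, define
\[
g_B(S)=1-\prod_{i=1}^l\Big(1-\min\{1,f_i(S)/B\}\Big).
\]
Guillory and Bilmes~\cite{gb} used this construction to express a disjunction
of submodular covering goals. Here it expresses that at least one budget is
exhausted.

\begin{theorem}\label{thm:product}
The function $g_B$ is a polymatroid function. If
\[
B>\frac{\OPT}{1-(1-1/\beta)^{1/l}},
\]
then every $\beta$-approximate minimizer $Y$ of $g_B$ over $\C$ has $F(Y)<B$.
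In particular, for integer-valued $f_i$ and any $l$, \RS{} can be solved
exactly with $O(\log(F(V)+2))$ calls to a deterministic exact solver.
\end{theorem}
\begin{proof}
Each factor of the product is nonnegative, nonincreasing and supermodular. If
$u$ and $v$ have these three properties, then so does $uv$. Indeed,
\[
(uv)(S)-(uv)(S\cup j)
=u(S)\,[v(S)-v(S\cup j)]+v(S\cup j)\,[u(S)-u(S\cup j)],
\]
and all four factors on the right are nonnegative and nonincreasing in $S$.
Hence $g_B$ is a polymatroid function. Moreover, $g_B(S)<1$ if and only if
$F(S)<B$.

An optimal solution $X$ of \RS{} has $g_B(X)\le1-(1-\OPT/B)^l<1/\beta$, so
$g_B(Y)<1$. When $\beta=1$, a call on $g_B$ thus returns a set with $F(Y)<B$
exactly when $\OPT<B$. Binary search over $B\in\{1,\dots,F(V)+1\}$ completes
the proof.
\end{proof}

For large $\beta$ the factor in Theorem~\ref{thm:product} is asymptotic to
$l\beta$. The next algorithm removes the factor $l$ for every $\beta$.

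\subsection{Query Branching Algorithm}
Let $l\ge2$, fix a depth $t\ge0$, and put $\rho=\beta(l+t)/(t+1)>\beta$.
Suppose that budgets $B_i>0$ are given, and divide each $f_i$ by $B_i$. We are
then looking for $Y\in\C$ with $f_i(Y)\le\rho$ for all $i$.

A node of the search tree is a tuple $H=(H_1,\dots,H_l)$ of subsets of $V$.
One may think of $H_i$ as a set that has been paid for in advance under $f_i$.
A tuple is \emph{valid} if every remaining budget $r_i=\rho-f_i(H_i)$ is
positive. A valid tuple defines the polymatroid function
\[
g_H(S)=\sum_{i=1}^l\frac{f_i(S|H_i)}{r_i}.
\]
The algorithm has a repetition parameter $m$ and proceeds as follows.
\begin{enumerate}
\item The root is $(\emptyset,\dots,\emptyset)$ and has depth $0$.
\item At a node $H$ of depth less than $t$, run the solver $m$ times on
$\bar g_H$. For each queried set $S$ and each nonempty $J\subseteq[l]$, form
the tuple in which $H_i$ is replaced by $H_i\cup S$ for all $i\in J$. If it is
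valid, make it a child of $H$.
\item At a node $H$ of depth $t$, run the solver $m$ times on $g_H$.
\item Among all outputs of the solver, return one that minimizes $\max_if_i$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\C$ have a $\beta$-solver with $q$ queries, and suppose that some
$X\in\C$ has $f_i(X)\le B_i$ for all $i$. Let $0<\delta<1$ and
$m=\lceil\log_2((t+1)/\delta)\rceil$. Query Branching makes at most
$m(2^lqm)^t$ calls to the solver. With probability at least $1-\delta$, it
returns $Y\in\C$ with
\[
f_i(Y)\le\beta\,\frac{l+t}{t+1}\,B_i\qquad\text{for all }i.
\]
For a deterministic solver, $m=1$ suffices and the algorithm always succeeds.
\end{theorem}
\begin{proof}
Each node has at most $(2^l-1)qm$ children. So the tree has at most
$((2^l-1)qm+1)^t\le(2^lqm)^t$ nodes, which bounds the number of calls.

After scaling, $f_i(X)\le1$ for all $i$. If an output $Y$ at a node $H$ has
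$g_H(Y)\le1$, then
\[
f_i(Y)\le f_i(H_i)+f_i(Y|H_i)\le f_i(H_i)+r_i=\rho\qquad\text{for all }i,
\]
and the algorithm succeeds.

For a node $H$, put $x_i=f_i(X|H_i)/r_i$, so that $g_H(X)=\sum_ix_i$. Call a
node of depth $d$ \emph{good} if
\[
x_i\le\frac1\rho\ \text{ for all }i,\qquad\text{and}\qquad
\sum_ix_i\le\frac l\rho-d\Big(\frac1\beta-\frac1\rho\Big).
\]
The root is good. At a good node of depth $t$ we have
$g_H(X)\le(l+t)/\rho-t/\beta=1/\beta$. So each call there returns a set with
$g_H(Y)\le1$ with probability at least $1/2$.

Now let $H$ be a good node of depth less than $t$. By Lemma~\ref{lem:query},
with probability at least $1/2$ a call at $H$ either returns a set with
$g_H(Y)<1$, or queries a set $S$ that satisfies~\eqref{eq:query} for $g_H$. We
show that such an $S$ produces a good child. Define the cost and the saving of
$S$ in coordinate $i$ by
\[
c_i=\frac{f_i(S|H_i)}{r_i},\qquad
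e_i=\frac{f_i(X|H_i)-f_i(X|H_i\cup S)}{r_i}\in[0,x_i].
\]
Expanding $f_i(S\cup X|H_i)$ in the two possible orders gives
$c_i-e_i=f_i(S|H_i\cup X)/r_i$. So~\eqref{eq:query} says that
\[
\sum_ie_i\ge\frac1\beta,\qquad\sum_i(c_i-e_i)\le1-\frac1\beta .
\]
Let $J=\{i:e_i>c_i/\rho\}$. Then
\begin{equation}\label{eq:progress}
\sum_{i\in J}\Big(e_i-\frac{c_i}\rho\Big)
\ge\sum_{i=1}^l\Big(e_i-\frac{c_i}\rho\Big)
=\Big(1-\frac1\rho\Big)\sum_ie_i-\frac1\rho\sum_i(c_i-e_i)
\ge\frac1\beta-\frac1\rho>0 .
\end{equation}
In particular, $J$ is nonempty. Consider the tuple formed from $S$ and $J$.
For $i\in J$ we have $c_i<\rho e_i\le\rho x_i\le1$. So the new remaining
budget $r_i(1-c_i)$ is positive, and the tuple is valid. For $i\in J$ the new
value of $x_i$ is $x_i'=(x_i-e_i)/(1-c_i)$, and
\[
x_i-x_i'=\frac{e_i-x_ic_i}{1-c_i}\ge e_i-\frac{c_i}\rho>0 .
\]
The coordinates outside $J$ do not change. Thus no $x_i$ increases, and
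by~\eqref{eq:progress} their sum falls by at least $1/\beta-1/\rho$. The child
is good.

Follow good children from the root. At each of at most $t+1$ nodes, the $m$
independent calls all fail with probability at most $2^{-m}$. The total
failure probability is at most $(t+1)2^{-m}\le\delta$. For a deterministic
solver, every event above that has probability at least $1/2$ is certain.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $l$ and $\epsilon>0$. If $\C$ has a $\beta$-solver with $q$ queries, then
\RS{} over $\C$ can be approximated within $(1+\epsilon)\beta$, with
probability at least $1/2$, using $O(q^{\lfloor l/\epsilon\rfloor}\log2\beta)$
calls to the solver. The algorithm is deterministic if the solver is.
\end{corollary}
\begin{proof}
Run the solver twice on $\sum_if_i$, and let $Y_0$ be the output with the
smaller value of $F$. With probability at least $3/4$ we have
$F(Y_0)\le l\beta\,\OPT$. If $F(Y_0)=0$, return $Y_0$. Otherwise put
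$t=\lfloor l/\epsilon\rfloor$ and $\eta=\epsilon/(l(1+\epsilon))$. Apply
Theorem~\ref{thm:main} with $\delta=1/4$ and all budgets equal to
$B=F(Y_0)(1+\eta)^{-a}$, for $a=0,\dots,\lceil\log_{1+\eta}(l\beta)\rceil$.
Return the best set found. One of these values satisfies
$\OPT\le B\le(1+\eta)\OPT$. Since $t+1>l/\epsilon$,
\[
(1+\eta)\frac{l+t}{t+1}\le(1+\eta)\Big(1+\epsilon-\frac\epsilon l\Big)
\le1+\epsilon .\qedhere
\]
\end{proof}

Corollary~\ref{cor:main} supplies the subroutine that scenario
aggregation~\cite{cg} requires.

\begin{corollary}\label{cor:group}
For every fixed integer $c\ge1$ and arbitrary $l$, \RS{} can be approximated
within $2\beta\lceil l/c\rceil$ using $O(q^c\log2\beta)$ calls to a
$\beta$-solver.
\end{corollary}
\begin{proof}
Split the functions into at most $c$ groups of size at most
$\lceil l/c\rceil$, and sum each group. The largest of these sums lies between
$F$ and $\lceil l/c\rceil F$. Apply Corollary~\ref{cor:main} to the sums with
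$\epsilon=1$.
\end{proof}

\subsection{Analysis of the Bounds}
Each query of the solver is answered with $l$ queries to the input functions.
So for fixed $l$ and $\epsilon\le l$, Corollary~\ref{cor:main} uses
$q^{O(l/\epsilon)}\log2\beta$ queries. By Theorem~\ref{thm:lower}, any
reduction that works for all constraints needs $q^{\Omega(l/\epsilon)}$
queries, already at $\beta=4/3$. The optimal exponent is therefore
$\Theta(l/\epsilon)$.

Letting $\epsilon\to0$ shows that no reduction with polynomial overhead
preserves the ratio $\beta$ exactly, even for $l=2$. At the other end of the
range, a reduction whose overhead is a polynomial of degree independent of $l$
must lose a factor $\Omega(l)$. This matches Corollary~\ref{cor:group}.

Our algorithms require the solver to be correct on all polymatroid functions,
including the planted ones. Truncation and planting do not preserve curvature.
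The reduction therefore does not transfer the curvature-dependent bounds
of~\cite{iyer20}, and it does not apply to a solver for modular costs alone.

\section{Conclusions}
For a constant number of costs, the factor $l$ lost by averaging can be
replaced by $1+\epsilon$ under every constraint, with a running-time exponent
that is optimal up to a constant factor. For many costs, exact solvers lose
nothing, while approximate solvers may lose almost the full factor. These are
worst-case results, and we have not tested the algorithms in practice. We
leave open the best constant in the exponent. It is also open whether the
polynomial gap of Theorem~\ref{thm:np} can occur when $\beta$ is a constant.

\end{document}
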